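# The exact growth of the likelihood ratio between two stochastic volatility models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A price $dX_t=e^{\xi_t}dB_t+\text{drift}$ is observed at times $i/n$, $i=0,\dots,n$. The hidden log-volatility $\xi$ is a fractional integral, with Hurst index $H\in(0,1/2]$, of $a_t\,dB_t+\sigma_t\,dW_t+\text{drift}$. The coefficients are arbitrary adapted processes with bounded paths. We compare this true model with a working model that has the same $H$ and the same initial volatility. In the working model, $a$ and $\sigma$ are replaced by smooth bounded functions $\rho$ and $\eta$ of $(t,\xi_t)$, with $\inf\eta>0$, and the drifts have bounded energy. Both models may have leverage.

We prove that the exact log-likelihood ratio of the prices, divided by $n^{1/(2H+1)}$, converges in probability to an explicit integral along the true volatility path. In the semimartingale case $H=1/2$ the log-likelihood ratio is
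$$\sqrt{n/8}\int_0^1\frac{(a_t-\rho_t)^2+(\sigma_t-\eta_t)^2}{\eta_t}\,dt+o_P(\sqrt n),$$
and the working volatility may also be Heston's. As a consequence, we find where the posterior concentrates in a misspecified compact family of working models with bounded coefficients.

*MSC:* 62M05; 62F15; 62B10; 60G22

*Keywords:* Stochastic volatility; Rough volatility; High frequency data; Relative entropy; Misspecified models

## 1. Introduction and main result

Suppose that a price is recorded $n$ times over a fixed period and that its volatility is a hidden diffusion. Hoffmann (2002) showed that the diffusion coefficient of the volatility cannot be estimated faster than $n^{-1/4}$, a rate attained by Gloter (2000). With Hurst index $H$ the rate becomes $n^{-1/(4H+2)}$ (Gloter and Hoffmann, 2004; Chong et al., 2024). There are now model-free estimators of leverage and of the volatility of volatility (Wang and Mykland, 2014; Vetter, 2015), as well as quasi-likelihood methods (Fukasawa et al., 2022).

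These works do not evaluate the likelihood of the prices, which is an integral over Wiener space. Hoffmann (2002, Section 1.2) already singled out this difficulty. Exact likelihoods have been analysed near the true parameter in neighbouring problems: by Gloter and Jacod (2001) and Reiß (2011) for additive noise, and by Zhang and Xiao (2026) for a stationary fractional model in discrete time. Bayes factors, error exponents and the behaviour of a wrong model all depend on the likelihood far from the truth. For stationary hidden Markov chains the normalized log-likelihood has a limit there (Leroux, 1992; Douc and Moulines, 2012), but the limit is in general not explicit.

We show that for high frequency data this limit has a closed form, even when the true volatility is rough, path-dependent and correlated with the price.

The starting point is the device behind Hoffmann's lower bound. He moves the hidden Brownian path by a smoothed copy of itself, and weighs the entropy of this move against the remaining $L^2$ error. We optimize such a move, allowing it to depend on the observation noise as well. We then prove that the optimal cost gives the leading term of the likelihood ratio.

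### 1.1. Statistical setting

Fix $H\in(0,1/2]$ and put
$$\alpha=H+\tfrac12,\quad K(t)=\frac{t^{\alpha-1}}{\Gamma(\alpha)}1_{t>0},\quad \kappa=\frac1{2H+1},\quad m=(2n)^\kappa,\quad c_H=\frac1{2\sin\pi\kappa}.$$
We observe $X^n=(X_{i/n},\ i=0,\dots,n)$, where
$$X_t=x_0+\int_0^t v_s\,(dB_s+\mu_s\,ds),\qquad v=e^{\xi},\tag{1}$$
$$\xi_t=\xi_0+\int_0^tK(t-s)\,dM_s,\qquad dM_s=a_s\,dB_s+\sigma_s\,dW_s+\beta_s\,ds.\tag{2}$$
Here $(B,W)$ is a planar Brownian motion for a filtration $(\mathcal F_t)$. The four coefficients are progressively measurable, and $\sigma\ge0$. We compare two such models with the same constants $H,x_0,\xi_0$.

**Assumption A** (true model $Q$). The paths of $a,\sigma,\beta,\mu$ are almost surely bounded on $[0,1]$.

For $H=1/2$, this covers every positive continuous Itô semimartingale volatility with locally bounded characteristics.

**Assumption B** (working model $P$). B1. We have $a_t=\rho(t,\xi_t)$ and $\sigma_t=\eta(t,\xi_t)$, where $\rho,\eta\in C_b^2([0,1]\times\mathbb R)$ and $\inf\eta>0$.

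B2. The integral $\int_0^1(\beta_t^2+\mu_t^2)\,dt$ is bounded by a constant.

When $H=1/2$ we can also let the working volatility vanish.

**Assumption B′.** We have $H=1/2$ and $dX=v\,dB+\tilde\mu\,dt$, where $v\ge0$ is continuous, $v_0=e^{\xi_0}$ and $|\tilde\mu|\le C(1+v)$. While $v>0$, the process $\xi=\log v$ satisfies $d\xi=\rho(t,\xi)dB+\eta(t,\xi)dW+\beta\,dt$, with $\rho,\eta$ of class $C^2$ and $\eta>0$. For every $A$, the coefficients $\rho,\eta,\beta$ are bounded on $\{\xi\ge-A\}$.

#### 1.1.1. Main result

Let $Q^n$ and $P^n$ be the two laws of $X^n$, and put $\Lambda_n=\log(dQ^n/dP^n)(X^n)$. Absolute continuity is part of the results. Write $\rho_t=\rho(t,\xi_t)$ and $\eta_t=\eta(t,\xi_t)$ for the working coefficients along the *true* path. Define
$$\Phi(a,\sigma;\rho,\eta)=c_H\Big[\kappa\,\frac{(a-\rho)^2+\sigma^2}{\eta^{2-2\kappa}}+(1-\kappa)\eta^{2\kappa}-\sigma^{2\kappa}\Big],\qquad D=\int_0^1\Phi(a_t,\sigma_t;\rho_t,\eta_t)\,dt.\tag{3}$$

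**Theorem 1.** *Under Assumptions A and B, $\Lambda_n/m\to D$ in $Q$-probability. If the four true coefficients are bounded by a constant, the convergence holds in $L^1(Q)$. In that case the relative entropy satisfies*
$$\mathrm{KL}(Q^n\,|\,P^n)=(2n)^{1/(2H+1)}\big(E_QD+o(1)\big).$$

**Theorem 2.** *Under Assumptions A and B′, $\Lambda_n/m\to D$ in $Q$-probability.*

By concavity of $x^\kappa$, the function $\Phi$ is positive unless $(a,\sigma)=(\rho,\eta)$. For $H=1/2$ the limit reads
$$\frac{\Lambda_n}{\sqrt n}\longrightarrow\frac1{\sqrt8}\int_0^1\frac{(a_t-\rho_t)^2+(\sigma_t-\eta_t)^2}{\eta_t}\,dt.\tag{4}$$

**Corollary 1.** *Let Assumption A hold and let $\Theta$ be a compact metric space. Let the models $P_\theta$, $\theta\in\Theta$, satisfy Assumption B with uniform bounds and have jointly measurable densities. Assume that $\theta\mapsto(\rho_\theta,\eta_\theta)$ is continuous in the uniform norm. Then for any prior $\pi$ with full support and any $\varepsilon>0$,*
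$$\pi\big(\theta:\ D(\theta)>\min\nolimits_\Theta D+\varepsilon\ \big|\ X^n\big)\to0\quad\text{in $Q$-probability}.$$

When $D$ is deterministic, the usual proof of Stein's lemma shows that the best type II error for testing $Q^n$ against $P^n$ at a fixed level is $e^{-m(D+o(1))}$.

The theorems concern a fixed pair of models. The quadratic behaviour of $\Phi$ near its zeros agrees with the rates $m^{-1/2}$ quoted above, but we prove no local expansion. We do not treat different values of $H$, jumps, microstructure noise, or a true volatility that vanishes.

#### 1.1.2. Interpretation in mathematical finance

Constant $(\rho,\eta)$ gives log-normal volatility with leverage for $H=1/2$. For $H<1/2$ it gives the rough Bergomi volatility of Bayer et al. (2016), whose compensator corresponds to $\beta_t=-ct^{H-1/2}$. In this family $D$ is minimized at
$$\rho^*=\int_0^1a_t\,dt,\qquad (\rho^*)^2+(\eta^*)^2=\int_0^1(a_t^2+\sigma_t^2)\,dt.$$
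Provided this point lies in $\Theta$, an exact Bayesian fit of the wrong model therefore recovers the mean leverage coefficient and the integrated volatility of volatility.

Assumption B′ covers Heston's volatility with correlation in $(-1,1)$, with or without Feller's condition. It also covers the basic example $v=|v_0+\sqrt\theta\,W|$ of Hoffmann (2002). For that example $D$ is minimized at $\theta=\int v^{-1}d\langle v\rangle/\int v^{-1}dt$.

Now take $a=\rho=0$, $\eta=1$ and no drifts. The mean of (4) is then proportional to $E\int(\sigma_t-1)^2dt$. This is the squared adapted Wasserstein distance to Brownian motion, which is minimized under marginal constraints by the Bass martingale (Backhoff-Veraguas et al., 2020). The preprint *The Bass martingale as the maximum entropy martingale* (2027) obtains that martingale from limits of relative entropies, with Brownian motion plus noise among its reference models (its Theorem 6.4). We claim no priority for the link between noise and this transport cost. Theorem 1 concerns the likelihood of the prices themselves, path by path, with a nonlinear reference, leverage and roughness.

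In the same special case, $2\pi\Phi\to\sigma^2\log\sigma^2-\sigma^2+1$ as $H\to0$. Up to a constant factor, this is the integrand of the reciprocal specific relative entropy of Backhoff and Zhang (2026). Error variances of mistuned volatility filters, related to the first two terms of (3) for $H=1/2$, appear in Nelson and Foster (1994).

### 1.2. Sketch of proof of Theorem 1

*Step 1: a test.* On windows of length $L/m$, finitely many statistics of the prices are nearly Gaussian. They are modelled on the spectral statistics of Reiß (2011). Summing their truncated log-likelihood ratios gives $\Lambda_n\ge m(D-o_P(1))$.

*Step 2: the entropy of the true model.* Let $f_n$ be the Gaussian likelihood that one would write down if the volatility were known. The same windows show that the true log-density is on average smaller than $\log f_n$ by at least $m\,c_HE\int\sigma^{2\kappa}-o(m)$.

*Step 3: a change of Wiener measure.* We steer the working volatility towards the true path. Jensen's inequality then bounds the working log-density from below, as in the variational formula of Boué and Dupuis (1998). The optimal steering costs the first two terms of (3).

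Steps 2 and 3 give $E\Lambda_n\le m(ED+o(1))$. Together with Step 1, this forces convergence.

## 2. The fundamental case: bounded coefficients

Call a model (1)–(2) *bounded* if its four coefficients are bounded by a constant $A_0$. This constant is fixed throughout the section and is large enough to bound $\rho$ and $\eta$.

**Proposition 1.** *Assume that the true model is bounded, and that the working model satisfies B1 with $\beta=\mu=0$. Then $\Lambda_n/m\to D$ in $L^1(Q)$.*

Put $t_i=i/n$ and call $[t_i,t_{i+1})$ the $i$th *cell*. Write $\delta_iY=\sqrt n\,(Y_{t_{i+1}}-Y_{t_i})$ and
$$Z_i=\delta_iX,\qquad\varepsilon_i=\delta_iB,\qquad\zeta_i=Z_i/v_{t_i}.$$
Let $q_n$ and $p_n$ be the two Lebesgue densities of $Z$. They exist by Lemma 3 and (11) below, and $p_n>0$. With $\phi(\cdot\,;\mu,s^2)$ the normal density, set $f_n=\prod_i\phi(Z_i;0,v_{t_i}^2)$.

In a bounded model, $\xi_t-\xi_s$ is sub-Gaussian with scale $C|t-s|^H$. We shall use the following facts, in which $q<\infty$ is arbitrary:
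$$\|\zeta_i-\varepsilon_i\|_q\le C_qn^{-H},\qquad 2n\,m^{-2H}=m,\qquad 1-2H<\kappa<1.\tag{5}$$
We also need a classical integral and its derivative in $c$:
$$\frac1{2\pi}\int_{\mathbb R}\log(1+c|\lambda|^{-2\alpha})\,d\lambda=2c_Hc^\kappa,\qquad\frac1{2\pi}\int_{\mathbb R}\frac{d\lambda}{c+|\lambda|^{2\alpha}}=2c_H\kappa c^{\kappa-1}.\tag{6}$$
The four lemmas of this section are proved in the appendix.

### 2.1. Preliminaries: Gaussian windows

Let $\mathcal K$ be convolution by $K$ on $L^2[0,1]$. Its $k$th singular value satisfies $s_k(\mathcal K)\sim(\pi k)^{-\alpha}$ (Vu Kim Tuan and Gorenflo, 1994).

Fix a large integer $L$ and put $\delta=L^{-1/4}$. Let $\mathcal E\subset L^2[0,1]$ consist of the functions that vanish on $[0,\delta]$ and are orthogonal to all polynomials of degree at most $\sqrt L$. Write the singular value decomposition of $\mathcal K^*$ on $\mathcal E$ as $\mathcal K^*\psi_k=s_k\tilde\psi_k$, with both systems orthonormal. Put $\tau_k=L^\alpha s_k$ for $k\le L^2$.

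The min–max principle on $[\delta,1]$ gives $s_k\ge(1-\delta)^\alpha s_{k+\lfloor\sqrt L\rfloor+1}(\mathcal K)$. For continuous nondecreasing $F\ge0$, Fatou's lemma therefore yields
$$\liminf_{L\to\infty}\frac1L\sum_{k\le L^2}F(\tau_k^2)\ge\frac1{2\pi}\int_{\mathbb R}F(|\lambda|^{-2\alpha})\,d\lambda.$$
Take independent standard normal variables $b_k,w_k,z_k$ and set
$$y_k=\tau_k(ab_k+\sigma w_k)+z_k,\qquad k\le L^2.\tag{7}$$
Let $\mathbf N_{a,\sigma}$ be the law of $(y,b)$. The mutual information $I(w;(y,b))$ equals $\frac12\sum_k\log(1+\sigma^2\tau_k^2)$, and
$$\mathrm{KL}(\mathbf N_{a,\sigma}|\mathbf N_{\rho,\eta})=\frac12\sum_k\Big[\frac{(a-\rho)^2\tau_k^2}{1+\eta^2\tau_k^2}+\frac{1+\sigma^2\tau_k^2}{1+\eta^2\tau_k^2}-1-\log\frac{1+\sigma^2\tau_k^2}{1+\eta^2\tau_k^2}\Big].$$
Each summand is nonnegative and nondecreasing in $\tau_k$. By (6), as $L\to\infty$,
$$I(w;(y,b))\ge L\,(c_H\sigma^{2\kappa}-o(1)),\qquad\mathrm{KL}(\mathbf N_{a,\sigma}|\mathbf N_{\rho,\eta})\ge L\,(\Phi-o(1)).\tag{8}$$
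These bounds are uniform on compact parameter sets with $\eta>0$, as one sees by applying Fatou's lemma along convergent sequences of parameters.

Now group the cells into $J\sim m/L$ *windows* $[j\ell,(j+1)\ell)$, each made of $\nu=\lfloor Ln/m\rfloor$ cells, so that $\ell=\nu/n$. Rescale window $j$ to $[0,1]$, and let $\psi_{k,i}$ and $\tilde\psi_{k,i}$ be the means of $\psi_k$ and $\tilde\psi_k$ over its cell $i$. With sums over the cells of the window, define the statistics
$$\hat v_j^2=\frac1\nu\sum Z_i^2,\quad\hat\xi_j=\log\hat v_j,\quad y_{jk}=\frac{\sum\psi_{k,i}Z_i^2}{\sqrt{2\nu}\,\hat v_j^2},\quad b_{jk}=\frac{\sum\tilde\psi_{k,i}Z_i}{\sqrt\nu\,\hat v_j}.$$
Put also $w_{jk}=\ell^{-1/2}\int_{j\ell}^{(j+1)\ell}\tilde\psi_k(s/\ell-j)\,dW_s$. The past acts on the window through
$$G_j(u)=\ell^{-H}\int_0^{j\ell}[K(j\ell+u\ell-s)-K(j\ell-s)]\,dM_s,\qquad g_j=\big(L^\alpha\langle\psi_k,G_j\rangle\big)_{k\le L^2}.$$

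**Lemma 1.** *In a bounded model, let $a_j^\circ,\sigma_j^\circ$ be $\mathcal F_{j\ell}$-measurable and bounded by $A_0$. Put*
$$\omega_j^2=E\Big[\frac1\ell\int_{j\ell}^{(j+1)\ell}\big(|a_s-a_j^\circ|^2+|\sigma_s-\sigma_j^\circ|^2\big)ds\,\Big|\,\mathcal F_{j\ell}\Big].$$
*For each $\varepsilon>0$ there are $n_0$ and $\omega>0$, depending only on $H,A_0,L,\varepsilon$, with the following property. For $n\ge n_0$, on $\{\|G_j\|_\infty\le e^L,\ \omega_j\le\omega\}$, the conditional law of $(\hat\xi_j-\xi_{j\ell},\,y_j-g_j,\,b_j,\,w_j)$ given $\mathcal F_{j\ell}$ is within $\varepsilon$, in the bounded Lipschitz metric, of the law of $(0,y,b,w)$ in (7) with parameters $(a_j^\circ,\sigma_j^\circ)$.*

**Lemma 2.** *In a bounded model, $E\|G_j\|_\infty\le C$. For each $c$, and all $L\ge L_0(c,H,A_0)$,*
$$E\exp\Big(L^c\sum_j\big(|g_j|+e^{-L}\|G_j\|_\infty\big)\Big)\le2^J.$$

In the true model we always take for $(a_j^\circ,\sigma_j^\circ)$ the mean of $(a,\sigma)$ over the previous window, and $0$ for $j=0$. Since translations are continuous in $L^2$, these step processes converge to $(a,\sigma)$ in $L^2(Q\otimes dt)$. In particular,
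$$\frac1J\sum_jE\,\omega_j^2\to0.\tag{9}$$

### 2.2. A test between the two models

Write $\vartheta=(\rho,\eta)$.

**Proposition 2.** *For every $\varepsilon>0$ there are $\omega'>0$ and statistics $T_n$ such that:*

(i) *for large $n$, $Ee^{T_n}\le1$ in every bounded model with $|(a_t,\sigma_t)-\vartheta(t,\xi_t)|\le\omega'$;*

(ii) $Q\big(T_n\ge m(D-\varepsilon)\big)\to1$.

**Proof.** (a) For $\vartheta_0,\vartheta_1\in[-A_0,A_0]^2$, the function $\log(d\mathbf N_{\vartheta_1}/d\mathbf N_{\vartheta_0})(x)$ is a quadratic polynomial in $x$. Its coefficients, and their derivatives in the parameters, are bounded by a power of $L$. Let $\Psi(x;\vartheta_1,\vartheta_0)$ be its positive part multiplied by $(2-|x|/L^3)^+\wedge1$. For some $c$ and all large $L$, the function $\Psi$ is bounded by $L^c$ and is $L^c$-Lipschitz in all its arguments.

Under $\mathbf N_{\vartheta_1}$, the norm $|x|$ is sub-Gaussian with scale $CL^2$. Hence, for large $L$,
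$$\int e^\Psi d\mathbf N_{\vartheta_0}\le2,\qquad\int\Psi\,d\mathbf N_{\vartheta_1}\ge\mathrm{KL}(\mathbf N_{\vartheta_1}|\mathbf N_{\vartheta_0})-1.\tag{10}$$
Let $(\vartheta^h)_{h\ge1}$ be continuous maps $[0,1]\to[-A_0,A_0]^2$ that are dense in $L^1$ among all measurable such maps. Put
$$\Psi_j^h=\Psi\big((y_j,b_j);\vartheta^h(j\ell),\vartheta(j\ell,\hat\xi_j)\big),\qquad e^{T_n}=3^{-J}\sum_h2^{-h}\exp\Big(\frac L{L+1}\sum_j\Psi_j^h\Big),$$
and $\mathrm{pen}_j=L^c(|g_j|+e^{-L}\|G_j\|_\infty)$.

(b) In a model as in (i), apply Lemma 1 with $(a_j^\circ,\sigma_j^\circ)=\vartheta(j\ell,\xi_{j\ell})$. On $\{\|G_j\|_\infty\le e^L\}$ we have $\omega_j\le\omega'+o(1)$, uniformly. Off this event, $\Psi_j^h\le\mathrm{pen}_j$. For small $\omega'$ and large $n$, (10) thus gives
$$E[e^{\Psi_j^h-\mathrm{pen}_j}\,|\,\mathcal F_{j\ell}]\le3\quad\text{for all }j,h.$$
Therefore $E\exp\sum_j(\Psi_j^h-\mathrm{pen}_j)\le3^J$. By Lemma 2, $E\exp(L\sum_j\mathrm{pen}_j)\le2^J$. Hölder's inequality with exponents $(L+1)/L$ and $L+1$ proves (i).

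(c) In the true model, Lemma 1 gives
$$E[\Psi_j^h|\mathcal F_{j\ell}]\ge\int\Psi\big(\cdot\,;\vartheta^h(j\ell),\vartheta(j\ell,\xi_{j\ell})\big)\,d\mathbf N_{a_j^\circ,\sigma_j^\circ}-1-\mathrm{pen}_j-L^c1_{\omega_j>\omega}.$$
By Lemma 2, $\sum_j\mathrm{pen}_j\le J$ with probability tending to one. The variables $\Psi_j^h-E[\Psi_j^h|\mathcal F_{j\ell}]$ are bounded martingale differences. Using (9), we get for each $h$
$$\frac1J\sum_j\Psi_j^h\ge\int_0^1\!\!\int\Psi\big(\cdot\,;\vartheta^h(t),\vartheta(t,\xi_t)\big)\,d\mathbf N_{a_t,\sigma_t}\,dt-2-o_P(1).$$
By density and (10), for every path some $h$ makes the double integral exceed $\int_0^1\mathrm{KL}(\mathbf N_{a_t,\sigma_t}|\mathbf N_{\rho_t,\eta_t})\,dt-2$. Since $J\sim m/L$ and $D$ is bounded, (8) gives (ii) when $L$ is large enough. □

### 2.3. The entropy of the true model

**Proposition 3.** $\liminf_n m^{-1}E\log\big(f_n/q_n(Z)\big)\ge c_HE\int_0^1\sigma_t^{2\kappa}dt$.

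Let $\mathcal G_t=\mathcal F_t\vee\sigma(W_s,\,s\le1)$. The process $B$ is still a Brownian motion in this filtration. The next lemma controls the effect of leverage inside one cell.

**Lemma 3.** *For every $\varepsilon>0$, $\ E\,\mathrm{KL}\big(\mathrm{Law}(\zeta_i|\mathcal G_{t_i})\,\big|\,N(0,1)\big)\le C_\varepsilon n^{\varepsilon-2H}$.*

**Proof of Proposition 3.** Let $\mathsf h$ denote differential entropy, and let $Z^{(j)}$ be the data in window $j$. All entropies below are finite, by Lemma 3 and the finiteness of second moments. We have
$$\mathsf h(Z^{(j)}|\mathcal F_{j\ell})=I(w_j;Z^{(j)}|\mathcal F_{j\ell})+\mathsf h(Z^{(j)}|\mathcal F_{j\ell},w_j).$$
Conditioning decreases entropy, so the chain rule gives
$$\mathsf h(Z)\ge\sum_jI(w_j;Z^{(j)}|\mathcal F_{j\ell})+\sum_i\mathsf h(Z_i|\mathcal G_{t_i}).$$
By Lemma 3 and (5), the last sum equals $-E\log f_n-o(m)$.

Given $\mathcal F_{j\ell}$, the vector $(y_j-g_j,b_j)$ is a function of $Z^{(j)}$. Mutual information is weakly lower semicontinuous, and the laws (7) form a compact family. On the event of Lemma 1, with a small enough $\varepsilon$ there, the conditional information in window $j$ is thus at least $\frac12\sum_k\log(1+(\sigma_j^\circ\tau_k)^2)-1$. Elsewhere it is nonnegative.

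By (9) and Lemma 2, the mean proportion of exceptional windows is at most $Ce^{-L}+o(1)$. Use (8), and let first $n$ and then $L$ tend to infinity. □

### 2.4. Steering the Wiener measure: a key inequality

**Proposition 4.** *We have*
$$\limsup_n\frac1mE\log\frac{f_n}{p_n(Z)}\le c_HE\int_0^1\Big[\kappa\,\frac{(a_t-\rho_t)^2+\sigma_t^2}{\eta_t^{2-2\kappa}}+(1-\kappa)\eta_t^{2\kappa}\Big]dt.$$

For $k\in C_c^\infty(\mathbb R)$, put $k^\circ=(\int k)K-K*k$. This function belongs to $L^2(\mathbb R)$ and satisfies $\|k^\circ(\cdot+x)-k^\circ\|_2\le C|x|^H$.

**Lemma 4.** *Let $c,\varepsilon>0$. There are $k_1\in C_c^\infty(0,\infty)$ and $k_2,k_3\in C_c^\infty(\mathbb R)$, with integrals $1,1,0$, such that*
$$\|k_1\|_2^2+c^2\|k_1^\circ\|_2^2<2c_Hc^{2\kappa}+\varepsilon,\qquad c^{-2}\|k_2\|_2^2+\|k_2^\circ\|_2^2<2c_H\kappa c^{2\kappa-2}+\varepsilon,$$
$$c^{-2}\|k_3\|_2^2+\|k_3^\circ\|_2^2-2k_3^\circ(0)<-2c_H\kappa c^{2\kappa}+\varepsilon.$$

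**Proof of Proposition 4.** (a) *The working likelihood.* Put $\gamma=(\rho^2+\eta^2)^{1/2}$, $r=\rho/\gamma$ and $\bar r=\eta/\gamma$. In the working model,
$$V=\int(r\,dB+\bar r\,dW)\quad\text{and}\quad\int(\bar r\,dB-r\,dW)$$
are independent Brownian motions. The working log-volatility, from now on written $\xi'$, is the unique strong solution (by Picard iteration) of
$$\xi'_t=\xi_0+\int_0^tK(t-s)\,dM'_s,\qquad dM'_s=\gamma(s,\xi'_s)\,dV_s.$$
Given $V$, the $Z_i$ are independent and Gaussian. With $\mathbf W$ the Wiener measure and with time integrals over cell $i$,
$$p_n(z)=\int\prod_i\phi(z_i;\mathsf M_i,\mathsf S_i^2)\,\mathbf W(dV),\quad\mathsf M_i=\sqrt n\!\int e^{\xi'_s}r(s,\xi'_s)\,dV_s,\quad\mathsf S_i^2=n\!\int e^{2\xi'_s}\bar r(s,\xi'_s)^2ds.\tag{11}$$
Jensen's inequality gives $-\log p_n(z)\le C(n+|z|^2)$. So the positive part of $\log(f_n/p_n(Z))$ has $L^2(Q)$-norm $O(n)$.

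Below, $B,W,\xi$ belong to the true model. We write $r_i,\eta_i,\dots$ for values at $(t_i,\xi_{t_i})$, and $r'_i,\eta'_i,\dots$ for values at $(t_i,\xi'_{t_i})$.

(b) *A target path.* Fix $\varepsilon>0$. By compactness, finitely many triples from Lemma 4 serve all $c$ in the range of $\eta$. Let $[-R,R]$ contain their supports. Let $(k_l^s)_{l\le3}$ be a measurably chosen triple serving $c=\eta_s$. For $s<R/m$, use instead a fixed triple of the form $(k_1,k_1,0)$.

Enlarge the true probability space by a Brownian motion $\widetilde W$ and standard Brownian bridges $\mathcal B_i$, all independent of each other and of $\mathcal F_1$. Put $w_i=\delta_i\widetilde W$. On cell $i$, let $\chi_s=\sqrt{2n}\,(B_s-B_{t_i})$ and
$$dS^1=\eta_i'\,d\widetilde W,\qquad dS^2=(\rho_s-a_s)\,dB-\sigma_s\,dW,\qquad dS^3=\chi_s\,dB.$$
The path $\xi'$ that enters $S^1$ is constructed recursively in (c). Define
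$$U_t=-m\sum_{l=1}^3\int_0^1k_l^s(m(t-s))\,dS_s^l,\qquad\Delta_t=m^{1-\alpha}\sum_{l=1}^3\int_0^1(k_l^s)^\circ(m(t-s))\,dS_s^l.\tag{12}$$
Let $dM^\rho=\rho_s\,dB+\beta_s\,ds$ and $N=M^\rho+S^1+\int_0^\cdot U_s\,ds$. Then $N-M=S^1+S^2+\int U$, and the stochastic Fubini theorem gives
$$\xi_0+\int_0^tK(t-s)\,dN_s=\xi_t+\Delta_t.\tag{13}$$
The processes $S^2$ and $S^3$ are $(\mathcal F_t)$-martingales. The process $S^1$ will be a martingale conditionally on $\mathcal F_1$. All three have integrands bounded in every $L^q$. By the Burkholder–Davis–Gundy inequality,
$$\|U_t\|_q\le C\sqrt m,\quad\|U_t-U_s\|_q\le Cm^{3/2}|t-s|,\quad\|\Delta_t\|_q\le Cm^{-H},\quad\|\Delta_t-\Delta_s\|_q\le C|t-s|^H.\tag{14}$$
Write $\Delta_i=\Delta_{t_i}$ for the target gap and $\Delta'_i=\xi'_{t_i}-\xi_{t_i}$ for the actual gap.

(c) *The change of measure.* Let $d=\lfloor n^{\varepsilon_0}\rfloor$, with $\varepsilon_0>0$ so small that $d^2(n^{-H}+m^{-2H})\le m^{-H}$ for large $n$. Group the cells into blocks of $d$ cells. Given $V$ on $[0,t_i]$, extend it over cell $i$ by
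$$\sqrt n\,(V_{t_i+x/n}-V_{t_i})=\mathcal B_i(x)+xe_i,\qquad e_i=r_i'\varepsilon_i(1-\Delta_i)+\bar r_i'(u_i+w_i).\tag{15}$$
Here $u_i$ is the quantity $(\sqrt n\int_{t_i}^{t_{i+1}}U_s\,ds-\bar R_i)/\eta_i'$ truncated to $[-d,d]$. The term $\bar R_i$ is zero in the first block. In later blocks it is the mean, over the previous block, of the errors
$$R_j=\rho_j'\varepsilon_j(1-\Delta_j)-\delta_jM^\rho+\sqrt n\int_{t_j}^{t_{j+1}}\big(\gamma(s,\xi'_s)-\gamma_j'\big)\,dV_s.$$
Since $k_1$ vanishes near $0$, for large $n$ both $u_i$ and $\Delta_i$ involve $S^1$ only up to time $t_i$. The recursion is therefore well defined. When the truncation is inactive,
$$\delta_i(M'-N)=R_i-\bar R_i.\tag{16}$$

Let $\mathcal A$ be generated by $\mathcal F_1$ and the bridges of $\widetilde W$ inside the cells. Given $\mathcal A$ and $V$ on $[0,t_i]$, the variable $e_i$ is normal, with mean $\bar e_i=e_i-\bar r_i'w_i$ and variance $\bar r_i'^2$. So the conditional law of $V$ given $\mathcal A$ has the positive density $\prod_i\phi(e_i;\bar e_i,\bar r_i'^2)/\phi(e_i;0,1)$ with respect to $\mathbf W$.

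Put $\zeta_i'=\zeta_ie^{-\Delta_i'}$ and $\hat u_i=(\bar e_i-r_i'\zeta_i')/\bar r_i'$. Combine (11) with the identity
$$\phi(e;0,1)\,\phi(\zeta;re,\bar r^2)=\phi(\zeta;0,1)\,\phi(e;r\zeta,\bar r^2).$$
This gives the exact formula
$$\frac{p_n(Z)}{f_n}=E[e^{-\mathcal C}|\mathcal A],\qquad\mathcal C=\sum_i\Big[\hat u_iw_i+\frac{\hat u_i^2}2+\Delta_i'+\frac{\zeta_i^2}2\big(e^{-2\Delta_i'}-1\big)+\lambda_i\Big].\tag{17}$$
The term $\lambda_i$ accounts for the motion of $\xi'$ inside the cell:
$$\lambda_i=\log(1+A_i^*)+\frac{(Y_i-A_i)^2}{2(1+A_i^*)^2}-\frac{Y_i^2}2,$$
$$Y_i=\frac{\zeta_i'-r_i'e_i}{\bar r_i'},\qquad A_i=\frac{e^{-\xi'_{t_i}}\mathsf M_i-r_i'e_i}{\bar r_i'},\qquad A_i^*=\frac{e^{-\xi'_{t_i}}\mathsf S_i}{\bar r_i'}-1.$$

(d) *The path follows its target.* Write $Y=O_*(x_n)$ if $\Pr(|Y|>n^{\epsilon}x_n)=O(n^{-q})$ for all $\epsilon,q>0$, uniformly in the indices.

Consider the filtration in which $\mathcal F_1$ and $\widetilde W$ are known at time $0$ and the bridges are revealed progressively. In it, $\mathcal B_i$ is a semimartingale with drift $-\mathcal B_i(x)/(1-x)$, and the stochastic integrals above keep their values. Fix $q_0>2$ with $q_0(1-\alpha)<1$. For deterministic $k$ and adapted $Y$, the Burkholder–Davis–Gundy and Hölder inequalities give
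$$\Big\|\int_0^1kY\,d\mathcal B_i\Big\|_q\le C\|k\|_{L^{q_0}}\sup_x\|Y_x\|_{2q}.$$
Let $\tilde K_i(s)$ be $K(t_i-s)$ minus its mean over the cell containing $s$. For $t$ in cell $i$, let $K_{i,t}(s)=K(t-s)-K(t_i-s)$. On cell $j\le i$ rescaled to $[0,1]$, both kernels have $L^{q_0}$-norm at most $Cn^{1-\alpha}(1+i-j)^{\alpha-2}$. If $\alpha=1$ they vanish for $j<i$. The norms are therefore summable in $j$. The second kernel is also Hölder in $nt$ for these norms, so Kolmogorov's criterion applies.

Consequently, if $\sup|Y|=O_*(y)$ and $\max|e_j|=O_*(x)$ with $x\ge1$, then, after truncating $Y$,
$$\sup_{t\in[t_i,t_{i+1}]}\Big|\int K_{i,t}Y\,dV\Big|+\Big|\int\tilde K_iY\,dV\Big|=O_*(n^{-H}xy),\qquad\sqrt n\int_{t_i}^{t_{i+1}}Y\,dV=O_*(xy).\tag{18}$$

A priori $e_j=O_*(d)$. By (18), $\xi'$ oscillates by $O_*(dn^{-H})$ in a cell, so the integral in $R_j$ is $O_*(d^2n^{-H})$. Thus $R_j=O_*(1)$, and the truncation is inactive outside an event of probability $O(n^{-q})$ for all $q$. Hence $e_j=O_*(1)$. Applying (18) again, the cell oscillation of $\xi'$ and the integral in $R_j$ are both $O_*(n^{-H})$.

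By (13), $\Delta_i'-\Delta_i=\int_0^{t_i}K(t_i-s)\,d(M'-N)_s$. Split the kernel into its cell means and $\tilde K_i$.

The partial sums of (16) telescope and are at most $3d\max|R_j|$. The cell means are monotone and at most $Cn^{1-\alpha}$. By Abel summation, they contribute at most $Cdn^{-H}\max|R_j|$.

By (14) and (18), the kernel $\tilde K_i$ contributes $F_i+O_*(n^{-H}m^{-H})$, where
$$F_i=\sum_{j<i}\gamma_j'\int_{t_j}^{t_{j+1}}\tilde K_i\,dV-\int\tilde K_i\,dS^1-\int\tilde K_i\,\rho_s\,dB_s,\qquad\|F_i\|_q\le Cn^{-H}.$$
Only the bridges contribute to the first sum, because $\tilde K_i$ has zero cell means. The first two terms are thus centred given $\mathcal F_1$, and the third is $\mathcal F_{t_i}$-measurable. Therefore
$$E[(1-\varepsilon_i^2)F_i]=0.\tag{19}$$

So far we know that $\Delta_i'=\Delta_i+O_*(dn^{-H})$. Taylor's formula now improves the estimate of the errors:
$$R_j=(\partial_x\rho-\rho)(t_j,\xi_{t_j})\,\varepsilon_j\Delta_j+O_*(m^{-H}/d).$$
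In particular $R_j=O_*(m^{-H})$. Within a block, $\Delta_j$ varies by $O_*((d/n)^H)$, and the factors multiplying it are martingale differences. Hence $\bar R_i=O_*(d^{-1/2}m^{-H})$. Finally, $\hat u_i-u_i=r_i'(\varepsilon_i(1-\Delta_i)-\zeta_i')/\bar r_i'$. We conclude that
$$\Delta_i'=\Delta_i+F_i+O_*(m^{-2H}/d),\qquad\hat u_i=\frac{U_{t_i}}{\sqrt n\,\eta_i}+O_*(d^{-1/2}m^{-H}).\tag{20}$$
In particular, $\sup_t|\xi'_t-\xi_t|=O_*(m^{-H})$.

(e) *The terms $\lambda_i$.* By (18), $A_i$ and $A_i^*$ are $O_*(n^{-H})$. So
$$\lambda_i=-Y_iA_i-(Y_i^2-1)A_i^*+O_*(n^{-2H}).$$
Let $V^\circ$ be built as in (15), with $e_j^\circ=r_j\varepsilon_j+\bar r_jw_j$ in place of $e_j$. Put $Y_i^\circ=\bar r_i\varepsilon_i-r_iw_i$, and let $\gamma^\circ_s=\gamma_j$ on cell $j$. The differences $e_j-e_j^\circ$, $Y_i-Y_i^\circ$ and $\gamma(s,\xi'_s)-\gamma^\circ_s$ are all $O_*(m^{-H})$. By (18) and the kernel bounds preceding it, uniformly on cell $i$,
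$$\xi'_t-\xi'_{t_i}=\xi_t^\circ+O_*(n^{-H}m^{-H}),\qquad\xi_t^\circ=\int K_{i,t}\,\gamma^\circ\,dV^\circ.$$
Now use Taylor's formula and (18). Up to errors $O_*(n^{-H}m^{-H})$, the quantities $A_i$ and $A_i^*$ equal bounded $\mathcal F_{t_i}$-measurable multiples of
$$\sqrt n\int_{t_i}^{t_{i+1}}\xi^\circ\,dV^\circ\qquad\text{and}\qquad n\int_{t_i}^{t_{i+1}}\xi^\circ\,dt.$$
These are functions of $\mathcal F_{t_i}$, $(w_j)_{j<i}$, the bridges and $e_i^\circ$. The variable $Y_i^\circ$ is standard normal and independent of all of these, since $(e_i^\circ,Y_i^\circ)$ is an $\mathcal F_{t_i}$-measurable orthogonal transform of $(\varepsilon_i,w_i)$. Therefore
$$\lambda_i=\lambda_i^\circ+O_*(m^{-2H}/d),\qquad E\lambda_i^\circ=0,\qquad\|\lambda_i^\circ\|_q\le C.$$

(f) *The mean cost.* The martingale $\sum\hat u_iw_i$ is $O_*(\sqrt m)$. Expanding (17) with (5), (20) and (e), we obtain $\mathcal C=\mathcal C^\circ+O_*(md^{-1/2})$, where
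$$\mathcal C^\circ=\sum_i\Big[\frac{U_{t_i}^2}{2n\eta_i^2}+\varepsilon_i^2\Delta_i^2+(1-\varepsilon_i^2)(\Delta_i+F_i)+\lambda_i^\circ\Big],\qquad\|\mathcal C^\circ\|_q\le Cn.$$
Freezing $\Delta_i^2$ on blocks shows that $\sum(\varepsilon_i^2-1)\Delta_i^2$ is $o(m)$ in $L^1$. By (14) and (19),
$$E\mathcal C^\circ=E\int_0^1\Big(\frac{U_t^2}{2\eta_t^2}+n\Delta_t^2\Big)dt-\sum_iE[(\varepsilon_i^2-1)\Delta_i]+o(m).$$
We evaluate this with Itô's isometry and Fubini's theorem, using three facts.

- In the first term, $\eta_t$ may be replaced by $\eta_{(t-R/m)^+}$, which is known before the integrals defining $U_t$ begin.
- The $S^1$-integrals are centred given $\mathcal F_1$, and $\eta_i'-\eta_i\to0$ in probability.
- By the law of large numbers, $\chi\to0$ and $\chi^2\to1$ weakly in $L^2(Q\otimes dt)$. The cross terms between $S^2$ and $S^3$ therefore vanish in the limit.

Moreover $\varepsilon_i^2-1=\sqrt{2n}\int_{t_i}^{t_{i+1}}\chi\,dB$ and $\sqrt{2n}\,m^{1-\alpha}=m$. So the last sum is $mE\int_0^1(k_3^s)^\circ(0)\,ds+o(m)$. Dropping the index $s$ from the kernels, we find
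$$\frac{E\mathcal C^\circ}m\to\frac12E\int_0^1\Big[\|k_1\|_2^2+\eta_s^2\|k_1^\circ\|_2^2+\big((a_s-\rho_s)^2+\sigma_s^2\big)\Big(\frac{\|k_2\|_2^2}{\eta_s^2}+\|k_2^\circ\|_2^2\Big)+\frac{\|k_3\|_2^2}{\eta_s^2}+\|k_3^\circ\|_2^2-2k_3^\circ(0)\Big]ds.$$
By Lemma 4, this is at most the bound in Proposition 4 plus $C\varepsilon$.

(g) *Conclusion.* Let $\Omega_n$ be the event on which
$$|\mathcal C-\mathcal C^\circ|\le md^{-1/4},\qquad|\mathcal C^\circ|\le n^2,\qquad\sup|\xi'-\xi|\le1.$$
Its complement has probability $O(n^{-q})$ for all $q$. Put $\varpi=\Pr(\Omega_n|\mathcal A)$. Let $\tilde p_n=f_nE[e^{-\mathcal C}1_{\Omega_n}|\mathcal A]$ if $\varpi\ge1/2$, and $\tilde p_n=p_n(Z)$ otherwise. Then $\tilde p_n\le p_n(Z)$.

On $\{\varpi\ge1/2\}$, Jensen's inequality gives
$$\log(f_n/\tilde p_n)\le\varpi^{-1}E[\mathcal C1_{\Omega_n}|\mathcal A]+\log2.$$
On the complement we use the crude bound from (a). Altogether,
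$$E\log(f_n/\tilde p_n)\le E\mathcal C^\circ+o(m).\tag{21}$$
Since $\varepsilon$ is arbitrary, the proposition follows. □

### 2.5. Proof of Proposition 1

By Proposition 2(i), $Q(\Lambda_n<T_n-x)\le e^{-x}$. With (ii), this shows that $(\Lambda_n/m-D)^-\to0$ in probability. The convergence also holds in $L^1$, because $Q(\Lambda_n<-x)\le e^{-x}$ and $D$ is bounded.

Since $\Lambda_n=\log(f_n/p_n(Z))-\log(f_n/q_n(Z))$, Propositions 3 and 4 give $\limsup E(\Lambda_n/m-D)\le0$. The positive part therefore also tends to zero in $L^1$. □

The proof gives one more fact. Let $p_n^{\rm near}$ be the part of the integral (11), at $z=Z$, that comes from paths with $\sup|\xi'-\xi|\le1$. With probability tending to one, $\tilde p_n\le p_n^{\rm near}\le p_n(Z)$. By (21) and Propositions 1 and 3, $\limsup m^{-1}E\log(p_n(Z)/\tilde p_n)\le C\varepsilon$. Markov's inequality then yields
$$m^{-1}\log\big(q_n(Z)/p_n^{\rm near}\big)\to D\quad\text{in probability}.\tag{22}$$

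## 3. The general case

### 3.1. Preliminaries

*Localizing the true model.* Truncate the true coefficients at level $A$. On the event $\Omega_A$ where no truncation occurs, both the data and $D$ are unchanged. Since $Q(\Omega_A)\to1$, Lemma 3 shows that $Z$ has a density $q_n$.

Let $q_n'$ be the density in the truncated model. The density of $Z$ under $1_{\Omega_A}Q$ is at most $q_n\wedge q_n'$. Hence
$$Q\big(\Omega_A\cap\{|\log(q_n/q_n')(Z)|>x\}\big)\le2e^{-x}.$$
For all statements in probability, we may thus assume that the true model is bounded.

*Removing the working drifts.* Under Assumption B, Girsanov's theorem provides a measure $P_0\sim P$ under which the drifts vanish. The density $\mathcal D=dP/dP_0$ has finite moments of all real orders.

For an event $\mathcal S$, let $p_n^{\mathcal S}$ and $p_{0,n}^{\mathcal S}$ be the densities of $Z$ under $1_{\mathcal S}P$ and $1_{\mathcal S}P_0$. For $0<\epsilon<1$, let $\bar p_n$ be its density under the finite measure $\mathcal D^{1-1/\epsilon}P_0$. Hölder's inequality gives $p_{0,n}^{\mathcal S}\le(p_n^{\mathcal S})^{1-\epsilon}\bar p_n^{\,\epsilon}$. Therefore
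$$(1-\epsilon)\log\frac{q_n}{p_n^{\mathcal S}}\le\log\frac{q_n}{p_{0,n}^{\mathcal S}}+\epsilon\log\frac{\bar p_n}{q_n},\qquad E_Q\frac{\bar p_n(Z)}{q_n(Z)}\le C_\epsilon.\tag{23}$$
By Hölder's inequality again, the statistics of Proposition 2 satisfy
$$E_Pe^{(1-\epsilon)T_n}\le C_\epsilon.\tag{24}$$

### 3.2. Proof of Theorem 1

We may assume that the true model is bounded. By (24), $\Lambda_n\ge(1-\epsilon)T_n-O_P(1)$. So $(\Lambda_n/m-D)^-\to0$ in probability.

Inequality (23), with $\mathcal S$ the whole space, and Proposition 1 give $\limsup E\Lambda_n/m\le ED$. We conclude as in Section 2.5. □

### 3.3. Proof of Theorem 2

Assume that the true model is bounded, and work on the event $\{\sup|\xi|\le A\}$. Let $p_n$ be the density of the absolutely continuous part of the working law of $Z$.

Let $P^A$ follow the working model until $|\xi|$ reaches $A+4$. After that time it continues without drifts, with $\rho$ and $\eta$ modified outside $[-A-4,A+4]$ so that B1 holds. Then $P^A$ satisfies Assumption B.

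(a) The models $P$ and $P^A$ agree on $\mathcal S=\{\sup|\xi|\le A+1\}$. Hence $p_n\ge p_n^{\mathcal S}>0$, where $p_n^{\mathcal S}$ is computed in $P^A$. Also $p_{0,n}^{\mathcal S}(Z)\ge p_n^{\rm near}$. Now (22) and (23) give $\Lambda_n/m\le D+o_P(1)$.

(b) Take the test of Proposition 2 for $P^A$, and multiply each $\Psi_j^h$ by $1\{|\hat\xi_j|\le A+1\}$. Under $Q$, on our event, only a vanishing proportion of the windows is affected. So (ii) still holds there.

Since $H=1/2$, we have $G_j=0$. It remains to show that $E_P[e^{\Psi_j^h}|\mathcal F_{j\ell}]\le3$ for large $n$. There are three cases, and the probabilities below converge uniformly.

- If $|\xi_{j\ell}|\le A+3$, the path stays in $[-A-4,A+4]$ during the window with probability tending to one. The earlier argument applies to the modified model restarted at $j\ell$.
- If $\xi_{j\ell}>A+3$, the coefficients are bounded until $\xi$ reaches $A+2$. So $\hat\xi_j-\xi_{j\ell}\to0$ in probability, and the indicator vanishes with probability tending to one.
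- If $v_{j\ell}<e^{-A-3}$, then $v$ can exceed $e^{-A-2}$ only if $\xi$ crosses $[-A-3,-A-2]$ within time $\ell$. This has probability tending to zero. Otherwise $\hat v_j^2\le e^{-2A-4}+o_P(1)$ by Itô's formula, and the indicator again vanishes.

As $\Psi$ is bounded, the required inequality follows. Hence $E_Pe^{T_n}\le1$ and $\Lambda_n/m\ge D-o_P(1)$. Let $A\to\infty$. □

### 3.4. Proof of Corollary 1

We follow the classical scheme of Schwartz (1965) and Berk (1966). We may assume that the true model is bounded. Cover $\Theta$ by finitely many neighbourhoods $\mathcal O_k$ of points $\theta_k$. Choose them so that on $\mathcal O_k$ we have $|D(\theta)-D(\theta_k)|\le\varepsilon$, and Proposition 2(i) applies to the test built at $\theta_k$. By (24) and Markov's inequality, with probability tending to one,
$$\int_{\mathcal O_k}e^{-\Lambda_n(\theta)}\pi(d\theta)\le e^{-m(D(\theta_k)-C\varepsilon)}\quad\text{for all }k.$$
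By Theorem 1 and Fubini's theorem, $\pi\{\theta:\Lambda_n(\theta)>m(D(\theta)+\varepsilon)\}\to0$ in probability. The set $\{D<\min D+\varepsilon\}$ has positive prior mass. So with probability tending to one,
$$\int_\Theta e^{-\Lambda_n(\theta)}\pi(d\theta)\ge e^{-m(\min D+3\varepsilon)}.$$
Dividing the two bounds proves the claim, since $\varepsilon$ is arbitrary. □

## Appendix A.

### A.1. Proof of Lemma 1

Condition on $\mathcal F_{j\ell}$. Let $\check M,\check B$ be the increments of $M,B$ over the window, rescaled to $[0,1]$ by Brownian scaling. Then
$$\xi_{j\ell+u\ell}-\xi_{j\ell}=\ell^H\big(G_j(u)+S(u)\big),\qquad S(u)=\int_0^uK(u-x)\,d\check M_x,$$
and $S(u)$ is uniformly sub-Gaussian. Itô's formula gives
$$\frac{Z_i^2}{v_{j\ell}^2}=n\int_{t_i}^{t_{i+1}}e^{2(\xi_s-\xi_{j\ell})}ds+(\varepsilon_i^2-1)+d_i+O_{L^2}(n^{-1/2}),$$
where the $d_i$ are martingale differences with $L^2$-norm $O(\ell^H)$. In particular $\hat v_j/v_{j\ell}\to1$ in probability.

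We have $\sum_i\psi_{k,i}=0$ and $\sqrt{2\nu}\,\ell^H=(m\ell)^\alpha\to L^\alpha$. The step functions $(\psi_{k,i})_i$ converge to $\psi_k$ in $L^2$. Expanding the exponential, we get
$$y_{jk}=g_{jk}+\tau_k\int_0^1\tilde\psi_k\,d\check M+\frac1{\sqrt{2\nu}}\sum_i\psi_{k,i}(\varepsilon_i^2-1)+o_P(1).$$
Similarly,
$$b_{jk}=\nu^{-1/2}\sum_i\tilde\psi_{k,i}\varepsilon_i+o_P(1)=\int_0^1\tilde\psi_k\,d\check B+o_P(1).$$
By Itô's isometry and the boundedness of the coefficients,
$$\int\tilde\psi_k\,d\check M-a_j^\circ\int\tilde\psi_k\,d\check B-\sigma_j^\circ w_{jk}\to0\quad\text{in }L^2\text{ as }\omega_j,\ell\to0.$$
The pairs $(\varepsilon_i,(\varepsilon_i^2-1)/\sqrt2)$ are i.i.d. with identity covariance, and they are independent of $W$. Lindeberg's theorem concludes the proof. All the estimates depend only on $H,A_0,L$. □

### A.2. Proof of Lemma 2

If $H=1/2$ then $G_j=0$, so assume $\alpha<1$. Write $G_j=\sum_{l<j}G_{jl}$, where $G_{jl}$ is the contribution of window $l$. In rescaled time, $G_{jl}(u)$ integrates $K(u-x)-K(-x)$ over $x\in[l-j,l-j+1]$.

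Given $\mathcal F_{l\ell}$, the increments of $G_{jl}$ are sub-Gaussian with scale $C(j-l)^{\alpha-2}|u-u'|^H$. By chaining, $\|G_{jl}\|_\infty$ is sub-Gaussian with scale $C(j-l)^{\alpha-2}$. These scales are summable, which proves the first claim.

For $u\in[\delta,1]$, expand
$$K(u-x)=K(1-x)\Big(1-\frac{1-u}{1-x}\Big)^{\alpha-1}$$
as a binomial series. Its coefficients lie in $[0,1]$, and $(1-u)/(1-x)\le(1-\delta)/(j-l)$. The terms of degree at most $\sqrt L$ are orthogonal to $\psi_k$. So $\langle\psi_k,G_{jl}\rangle$ is conditionally sub-Gaussian with scale
$$C\delta^{-1}(1-\delta)^{\sqrt L}(j-l)^{-2}\le CL^{1/4}e^{-L^{1/4}}(j-l)^{-2}.$$
Consider
$$O_l=L^c\sum_{j>l}\Big(L^\alpha\sum_{k\le L^2}|\langle\psi_k,G_{jl}\rangle|+e^{-L}\|G_{jl}\|_\infty\Big).$$
This variable is $\mathcal F_{(l+1)\ell}$-measurable, and its conditional sub-Gaussian norm tends to zero as $L\to\infty$. So $E[e^{O_l}|\mathcal F_{l\ell}]\le2$ for large $L$. The exponent in the lemma is at most $\sum_lO_l$. □

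### A.3. Proof of Lemma 3

We iterate the freezing idea of Fournier and Printems (2010) on dyadic scales. Rescale the cell to $[0,1]$. Let $\check B$ be the rescaled Brownian motion, $\check v_u=v_{t_i+u/n}/v_{t_i}$, and $\zeta(u)=\sqrt n\,(X_{t_i+u/n}-X_{t_i})/v_{t_i}$.

Put $u_k=1-2^{-k}$, and let $\varphi_k$ be the conditional density, given $\mathcal G_{t_i}$, of
$$\zeta^{(k)}=\zeta(u_k)+\check v_{u_k}(\check B_1-\check B_{u_k}).$$
Then $\varphi_0$ is the standard normal density, and $E\sup\varphi_k\le C2^{k/2}$.

Given the past up to $u_{k+1}$, both $\zeta^{(k)}$ and $\zeta^{(k+1)}$ are Gaussian. Their standard deviations are $2^{-(k+1)/2}\check v_{u_k}$ and $2^{-(k+1)/2}\check v_{u_{k+1}}$. Their means differ by $O(2^{-k/2}(2^{-k}/n)^H)$ in every $L^q$.

The squared Hellinger distance between $N(\mu,s^2)$ and $N(\mu',s'^2)$ is at most $C[(\mu-\mu')^2/s^2+\log^2(s/s')]$. It is also jointly convex. Hence
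$$\|\sqrt{\varphi_{k+1}}-\sqrt{\varphi_k}\|_{L^2(Q\otimes dz)}\le Cn^{-H}2^{-kH}.$$
So $\sqrt{\varphi_k}$ converges to some $\sqrt\varphi$, and $\|\sqrt\varphi-\sqrt{\varphi_k}\|\le Cn^{-H}2^{-kH}$. Since $\zeta^{(k)}\to\zeta_i$, the limit $\varphi$ is the conditional density of $\zeta_i$. Moreover,
$$Q(\varphi(\zeta_i)>2^k)\le E\|\varphi-\varphi_k\|_{L^1}+2^{-k}E\sup\varphi_k\le C2^{-kH}.$$
The positive part of $\mathcal R=\log(\varphi/\varphi_0)(\zeta_i)$ is therefore bounded in every $L^q$.

Put $x=\varphi/\varphi_0$. The mean relative entropy is $E\int(x\log x-x+1)\varphi_0$. Where $\log x\le n^\varepsilon$, use the inequality $x\log x-x+1\le C(1+\log^+x)(\sqrt x-1)^2$. This region contributes at most $Cn^{\varepsilon-2H}$. The remaining region contributes at most $E[\mathcal R;\mathcal R>n^\varepsilon]=O(n^{-1})$. □

### A.4. Proof of Lemma 4

Put $f(\lambda)=|\lambda|^{-2\alpha}$. The Fourier transform of $k^\circ$ is $(i\lambda)^{-\alpha}(\hat k(0)-\hat k(\lambda))$. The three left-hand sides in the lemma are the integrals, against $d\lambda/2\pi$, of
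$$|\hat k|^2+c^2f|1-\hat k|^2,\qquad c^{-2}|\hat k|^2+f|1-\hat k|^2,\qquad(c^{-2}+f)|\hat k|^2+2\,\mathrm{Re}\big((i\lambda)^{-\alpha}\hat k\big).$$
Each integral is continuous under perturbations of $\hat k$ in $\mathcal L=L^2((1+f)\,d\lambda)$. The targets below have Hermitian symmetry, so approximating kernels may be taken real.

(a) The second and third integrands are minimized pointwise at
$$\hat k=\frac{c^2f}{1+c^2f}\qquad\text{and}\qquad\hat k=-\frac{(-i\lambda)^{-\alpha}}{c^{-2}+f}.$$
The minima are $f/(1+c^2f)$ and $-c^2f/(1+c^2f)$. By (6), they integrate to the required constants.

The second minimizer belongs to $\mathcal L$. The first differs by an element of $\mathcal L$ from the transform of any test function with integral one. It thus suffices to show that the transforms of derivatives of test functions are dense in $\mathcal L$. If $F\in\mathcal L$ is orthogonal to all of them, the tempered function $\lambda(1+f)F$ vanishes as a distribution. So $F=0$.

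(b) The kernel $k_1$ must be causal. We use the Wiener–Hopf factorization behind the filtering formula of Yovits and Jackson (1955). For $\mathrm{Re}\,z>0$ put
$$S(z)=\exp\Big(-\frac1{2\pi}\int\frac{\log(1+c^2f(\lambda))}{z-i\lambda}\,d\lambda\Big).$$
Then $|S|\le1$, and $|S|^2=1/(1+c^2f)$ on the imaginary axis. There,
$$|1-S|^2+c^2f|S|^2=2\,\mathrm{Re}(1-S).$$
Apply Poisson's formula to the bounded nonnegative harmonic function $\mathrm{Re}(1-S)$. Monotone convergence and (6) give
$$\frac1\pi\int\mathrm{Re}(1-S(i\lambda))\,d\lambda=\lim_{x\to\infty}x(1-S(x))=2c_Hc^{2\kappa}.$$
So the choice $\hat k=1-S$ achieves the required value. It remains to approximate it.

Let $\mathsf L$ denote the Laplace transform. Fix $k_0\in C_c^\infty(0,\infty)$ with integral one, and put $O(z)=z/(1+z)$, a bounded outer function. The function $(1-S-\mathsf Lk_0)\,O^{-\alpha}$ is in the Smirnov class and has square integrable boundary values. It therefore lies in the Hardy space $\mathbb H^2$.

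For $\varphi\in C_c^\infty(0,\infty)$, we have $O^{-\alpha}\,\mathsf L(\varphi')=O^{1-\alpha}\,\mathsf L(\varphi+\varphi')$. The functions $\varphi+\varphi'$ are dense in $L^2(0,\infty)$, because a function orthogonal to all of them is a multiple of $e^x$. Multiplication by the bounded outer function $O^{1-\alpha}$ has dense range in $\mathbb H^2$.

Finally, $|O|^{-2\alpha}$ is comparable to $1+f$ on the imaginary axis. Transforms of kernels $k_1=k_0+\varphi'$ therefore approximate $1-S$ in the norm of $\mathcal L$. □
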